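# Entanglement of purification for Werner states of large dimension: the extent of nonadditivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baghali Khanian and Negari showed that the entanglement of purification is nonadditive for two-qubit Werner states with singlet weight between $1/64$ and about $0.017$. We study how far this effect extends among $d\times d$ Werner states, with the antisymmetric weight $0<f<1$ fixed and $d\to\infty$. For $1/10\le f\le 9/10$, we prove that the regularized entanglement of purification equals the entanglement of the canonical purification up to an additive $o(1)$. For $f<f_c\approx0.0493$ and for $f>1-f_c$, the single-copy value is still canonical up to $o(1)$, but a symmetry-breaking construction lowers the regularized value by at least an explicit constant. In this range, the number of copies needed to save any smaller fixed amount per copy is $\Theta(\log\log d)$. The two remaining intervals of $f$, each of length about $0.05$, are left open.

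## I. Introduction

Two parties whose only shared resource is entanglement must spend some of it to prepare any correlated state, even a separable one. Terhal, Horodecki, Leung, and DiVincenzo [1] determined the price when communication is allowed at a vanishing rate. It is the regularization $E_P^\infty$ of the entanglement of purification $E_P$. Lower bounds on $E_P^\infty$ are scarce, because they must cover joint purifications of arbitrarily many copies. Here we prove one that is accurate to $o(1)$ bits on most of the Werner family in large dimension, and we show that it fails by a constant near both ends of the family.

Two-qubit Werner states [2] have been the main test case for additivity. Chen and Winter [3] proved an ensemble upper bound on $E_P^\infty$ and compared it with numerical values of $E_P$. Krohn-Grimberghe [4] proposed a computer-assisted separation, one lemma of which is refuted in [5]. Building on their Rényi result [6], Baghali Khanian and Negari [5] proved that the canonical purification is optimal for singlet weights $1/64\le f\le1/4$. They deduced nonadditivity for $1/64\le f<f_\ast\approx0.017$. They leave open the regularized value, the number of copies needed for a violation, and the true range of nonadditivity.

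Much less is known in local dimension $d>2$. Christandl and Winter [7] showed that $E_P=E_P^\infty=\log d$ for the symmetric and antisymmetric states. Between these endpoints, the earlier lower bounds known to us come from mutual information and classical correlations [1], or from Rényi entropies of order at least two [8–10]. On Werner states, all of these stay bounded as $d$ grows.

We address the three questions of [5] for the Werner state $W_d(f)$ with fixed antisymmetric weight $0<f<1$, as $d\to\infty$. Its canonical purification has entanglement

$$
C_d(f)=2s^2\log d+h(s^2)+o(1),\qquad s^2=\tfrac12-\sqrt{f(1-f)}, \tag{1}
$$

where $h$ is the binary entropy. We prove that $E_P(W_d(f))=C_d(f)-o(1)$ for every such $f$. On a wide interval, collective preparation improves neither term of (1):

$$
E_P^\infty(W_d(f))=C_d(f)-o(1),\qquad \tfrac1{10}\le f\le\tfrac9{10}. \tag{2}
$$

Near the endpoints it improves the constant term. Let $f_c\approx0.0493$ be the solution of $h(f)=s^2$ in $(0,1/2)$. With an explicit $g(f)>0$,

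$$
E_P(W_d(f))-E_P^\infty(W_d(f))\ge g(f)-o(1),\qquad \min(f,1-f)<f_c. \tag{3}
$$

The states with $f<f_c$ are separable, and those with $f>1-f_c$ are entangled. In both cases, saving a fixed amount below $g(f)$ per copy takes $\Theta(\log\log d)$ copies.

| $\min(f,1-f)$ | $E_P-E_P^\infty$ as $d\to\infty$ |
|---|---|
| $(0,f_c)$ | between $g(f)-o(1)$ and $2+o(1)$ |
| $[f_c,1/10)$ | at most $2+o(1)$, otherwise undetermined |
| $[1/10,1/2]$ | $o(1)$ |

Most of the work is in the lower bound. We remove the copies one at a time while tracking an entropic potential, and finish with weak monotonicity as in [7]. The difficulty is that a perturbation of small norm can change entropies by much more than the constant we want to determine. We handle this with dimension-independent estimates for the gradient of the entanglement entropy. This gradient is the Schatten-class version of the Kalton–Peck map [11], and the estimates are instances of the Rochberg–Weiss commutator theorem [12]. Entanglement of superpositions was studied in [13], and by interpolation methods in [14].

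Section II fixes notation. Section III gives the construction behind (3), Section IV proves the lower bounds, and Section V describes what remains open. Three auxiliary proofs are in the appendices.

## II. Preliminaries

Systems are finite dimensional, $\log$ is to base two, and $L=\log d$. Constants in $O(\cdot)$ may depend on $f$, but not on $d$, the number of copies, or the ancillary dimensions. In an equation between vectors, $O(\cdot)$ bounds the norm. For a nonzero vector $x$, we write $x_Y$ for its normalized marginal on $Y$. Entropies and expectation values always refer to $x/\|x\|$.

### A. Purification and entropy bounds

For a state $\rho_{AB}$,

$$
E_P(\rho)=\inf_\psi S(AA')_\psi,\qquad E_P^\infty(\rho)=\inf_{n\ge1}\frac{E_P(\rho^{\otimes n})}{n}, \tag{4}
$$

where $\psi_{AA'BB'}$ ranges over purifications of $\rho$. We use data processing, strong subadditivity, weak monotonicity $S(XY)+S(XZ)\ge S(Y)+S(Z)$, and three further facts.

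First, the entropy or conditional entropy of a mixture of two states exceeds its average value by between zero and one bit. For the entropy, this excess is the Holevo information, which also satisfies [15]

$$
\chi\le\tfrac12\|\rho_0-\rho_1\|_1. \tag{5}
$$

Second, if $\frac12\|\rho-\sigma\|_1\le t\le1$, then [16]

$$
|S(X|Y)_\rho-S(X|Y)_\sigma|\le2t\log\dim X+(1+t)\,h\!\left(\frac t{1+t}\right). \tag{6}
$$

Third, Frenkel's formula [17], in the form given in [18], states that

$$
D(\rho\|\sigma)\ln2=\int_1^\infty\left(\frac{\operatorname{Tr}(\rho-t\sigma)_+}{t}+\frac{\operatorname{Tr}(\sigma-t\rho)_+}{t^2}\right)dt . \tag{7}
$$

### B. Werner states and their canonical purification

Let $F$ be the swap on $\mathbb C^d\otimes\mathbb C^d$, let $\Pi_\pm=(I\pm F)/2$, and set

$$
W=W_d(f)=(1-f)\frac{\Pi_+}{\operatorname{Tr}\Pi_+}+f\frac{\Pi_-}{\operatorname{Tr}\Pi_-}. \tag{8}
$$

This state is separable if and only if $f\le1/2$ [2]. All our arguments remain valid when $F$ is replaced by $-F$ and $f$ by $1-f$, so **the proofs assume $f\le1/2$**. Put

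$$
u=2\sqrt{f(1-f)},\qquad c=\sqrt{\frac{1+u}2},\qquad s=\sqrt{\frac{1-u}2},\qquad G=c+sF. \tag{9}
$$

Then $2cs=1-2f$, and

$$
G^2=I+(1-2f)F,\qquad uG^{-1}=c-sF,\qquad d^2W=G^2+O(1/d),\qquad \operatorname{Tr}WG^{-2}=1. \tag{10}
$$

The canonical purification is $|\sqrt W\rangle$, and its entanglement $C_d(f)$ is the reflected entropy [19]. By (10), $d\sqrt W=c'+s'F$ with $c'=c+O(1/d)$ and $s'=s+O(1/d)$. The Schmidt coefficients are therefore $c'+s'/d$ once and $|s'|/d$ with multiplicity $d^2-1$. This gives (1) with error $O(L/d)$.

## III. A collective saving from broken symmetry

The bound of Chen and Winter [3] charges an ensemble the average cost of its members plus its Holevo information. The ensemble in [5] mixes the symmetric state, with weight $p$, and a second Werner state. In dimension $d$ its rate is $(1-2\sqrt{f(1-f-p)})L+O(1)$, whose leading term increases with $p$. We instead keep $f$ unchanged and deform the two marginals in opposite directions.

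Fix $0<p<1$. Constants in this section may also depend on $p$. Let $r=pd/2$, after changing $p$ by $O(1/d)$ to make $r$ an integer, and define

$$
\alpha=\frac2d I_r\oplus\frac{1-p}{d-r}I_{d-r},\qquad \beta=0_r\oplus\frac1{d-r}I_{d-r}. \tag{11}
$$

Their total entropy deficit is

$$
\Delta(p)=2L-S(\alpha)-S(\beta)=p+(1-p)\log(1-p)-(2-p)\log(1-p/2). \tag{12}
$$

Let $\rho=G_d(\alpha\otimes\beta)G_d$, where $G_d$ is the positive function of $F$ for which $\operatorname{Tr}\rho\Pi_+=1-f$ and $\operatorname{Tr}\rho\Pi_-=f$. Since $\operatorname{Tr}\alpha\beta=O(1/d)$, we have $G_d=G+O(1/d)$. The Haar average of $(U\otimes U)\rho(U\otimes U)^\dagger$ is exactly $W$.

*The cost of one member.* The vector $G_dv$, with $v=|\sqrt\alpha\rangle_{AA'}|\sqrt\beta\rangle_{BB'}$, purifies $\rho$. Across $AA':BB'$, the vector $v$ is a product, while $Fv$ has Schmidt spectrum $\alpha\otimes\beta$. In the marginal on $AA'$, each cross term has rank at most one and norm $O(1/d)$. By (6), the entanglement $e$ of $G_dv$ satisfies

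$$
e\le h(s^2)+s^2\bigl(2L-\Delta(p)\bigr)+O(L/d). \tag{13}
$$

*The Holevo information.* We compare the spectra of $G(\alpha\otimes\beta)G$ and $\alpha\otimes\beta$ on three kinds of invariant subspace.

- On the span of the $|ij\rangle$ with $i,j\le r$, both operators vanish.
- On $\operatorname{span}\{|ij\rangle,|ji\rangle\}$ with $i\le r<j$, the operator $\alpha\otimes\beta$ is a multiple of $|ij\rangle\langle ij|$. Since $G|ij\rangle$ is a unit vector, the spectrum is unchanged.
- On the span of the $|ij\rangle$ with $i,j>r$, a flat spectrum of total weight $1-p$ is multiplied by $G^2$. This lowers the entropy by $(1-p)(1-h(f))+O(L/d)$.

Since $S(W)=2L-1+h(f)+O(1/d)$, the ensemble has Holevo information

$$
\chi=S(W)-S(\rho)=\Delta(p)-p\bigl(1-h(f)\bigr)+O(L/d). \tag{14}
$$

*The best deformation.* Adding (13) and (14) gives

$$
e+\chi\le C_d(f)-c^2\bigl(py-\Delta(p)\bigr)+O(L/d),\qquad y=\frac{1-h(f)}{c^2}. \tag{15}
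$$

The derivative $\Delta'(p)=\log\frac{2-p}{1-p}$ increases from $1$ to $\infty$. A saving is therefore possible exactly when $y>1$, that is, when $h(f)<s^2$. On $(0,1/2)$ the left side increases and the right side decreases, so this means $f<f_c$. The best choice is $p=(2^y-2)/(2^y-1)$, which saves

$$
g(f)=c^2\log\frac{4^{\,y-1}}{2^y-1}>0. \tag{16}
$$

For example, $g(1/64)\approx0.058$, and $g(f)\to\frac12\log\frac43\approx0.208$ as $f\to0$.

**Proposition III.1.** *Let $0<\min(f,1-f)<f_c$. For every $\eta>0$ there is a constant $b$ such that, for all sufficiently large $d$ and all $n\ge b\log\log d$,*

$$
E_P^\infty(W_d(f))\le\frac{E_P(W_d(f)^{\otimes n})}{n}\le C_d(f)-g(f)+\eta .
$$

*Proof.* Appendix A carries out the covering argument of [3] with an error exponent independent of $d$. It shows that $E_P(W^{\otimes n})/n\le e+\chi+\eta/2$ for large $d$ and $n\ge b\log L$. Now apply (15) and (16). ∎

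## IV. Asymptotic optimality of the canonical purification

We now show that the saving per copy is $o(1)$ in two situations: for any number of copies when $1/10\le f\le9/10$, and for up to a constant times $\log\log d$ copies when $f$ is arbitrary.

The canonical purification is close to $G\varphi=c\varphi+sF\varphi$, where $\varphi$ maximally entangles $A$ with $A'$ and $B$ with $B'$. The swapped branch carries $2L$ extra ebits, and distinguishing the two branches contributes $h(s^2)$. Our aim is to find a similar two-branch structure, one pair at a time, in a joint purification about which nothing is assumed.

### A. The leading order

The leading term follows by combining the argument of [7] with a telescoping sum as in [20].

**Proposition IV.1.** *For all $d\ge2$ and $0\le f\le1$, we have $E_P^\infty(W_d(f))\ge2s^2\log d-1$.*

*Proof.* Let $\psi$ purify $W^{\otimes n}$, and put $X_i=B_1\cdots B_iA_{i+1}\cdots A_nA'$. Weak monotonicity gives $S(X_0)+S(X_n)\ge2nL$. The vectors $\psi$ and $F_i\psi$ have overlap $1-2f$, and hence trace distance $u$. By (6), $S(X_i)-S(X_{i-1})\le2uL+2$. Therefore $2S(X_0)\ge2n(1-u)L-2n$. ∎

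Together with (1), this gives $E_P-E_P^\infty\le2+o(1)$ on the whole family. The rest of the section concerns the constant term.

### B. A potential for removing one pair

Take $d$ large and set $\lambda=(\log L)^{-1/2}$. We treat two cases together, using different weights $w_k$.

- **Case (a):** $f\ge1/10$. Here $w_k=0$, and $k$ is unrestricted.
- **Case (b):** $f$ is arbitrary. Here $w_k=\kappa^k$ with $\kappa=2/f+1/u$, and we consider only those $k$ for which $\kappa^k\le L^{1/8}$.

The following operator acts as a Lagrange multiplier for the antisymmetric weight. Its two properties follow from (10):

$$
\Lambda=L\,(uG^{-2}-I),\qquad \operatorname{Tr}W\Lambda=-2s^2L,\qquad \Lambda G=-2sLF. \tag{17}
$$

A *$k$-configuration* is any pure state of $k$ qudit pairs $\mathbf P=A_1B_1\cdots A_kB_k$ and four further systems $A',B',Z_0,Z_1$ with $\dim Z_0=\dim Z_1$. Write $z=\log\dim Z_0$ and $\sigma_k=W^{\otimes k}\otimes I/2^z$. With $j$ ranging over $\{0,1\}$, define

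$$
\begin{aligned}
\mathcal F_k(x)={}&\sum_j\Bigl[S(A_1\cdots A_kA'Z_j)-z+D(x_{\mathbf PZ_j}\|\sigma_k)\Bigr]+2\sum_{i=1}^k\langle\Lambda_i\rangle\\
&-\lambda\bigl[S(A')+S(B')-2z-2kL\bigr],\\
T_k(x)={}&\sum_j\|x_{\mathbf PZ_j}-\sigma_k\|_1 .
\end{aligned} \tag{18}
$$

Let $\mu_k$ be the infimum of $\mathcal F_k+w_kT_k$ over all $k$-configurations.

**Lemma IV.2.** *We have $\mu_0\ge0$ and $E_P(W^{\otimes n})\ge2ns^2L+\mu_n/2-\lambda n$.*

*Proof.* For $k=0$, purity gives $S(A'Z_1)=S(B'Z_0)$. By weak monotonicity, $S(A'Z_0)+S(A'Z_1)$ is at least $S(Z_0)+S(Z_1)$, and also at least $S(A')+S(B')$. Averaging these bounds with weights $1-\lambda$ and $\lambda$ gives $\mathcal F_0\ge\lambda[2z-S(Z_0)-S(Z_1)]\ge0$.

A purification of $W^{\otimes n}$ is an $n$-configuration with $z=0$, for which $T_n$ and the relative entropies vanish. Moreover, $S(A')+S(B')\ge nS(W)\ge n(2L-2)$. Hence $\mu_n\le2S(A_1\cdots A_nA')-4ns^2L+2\lambda n$. ∎

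It remains to prove that $\mu_k\ge\mu_{k-1}+2h(s^2)-O(\lambda)$. From now on $A=A_k$ and $B=B_k$, and the operators $F,G,\Lambda$ act on this pair. Put

$$
U_j=A_1\cdots A_{k-1}A'Z_j,\qquad R_j=A_1B_1\cdots A_{k-1}B_{k-1}Z_j,
$$

and introduce the nonnegative quantities

$$
\begin{aligned}
D_j(x)&=D(x_{ABR_j}\|W\otimes x_{R_j}),\\
\Sigma_j(x)&=2L-S(A|R_j)-S(B|R_j),\\
\delta(x)&=2L+S(A|A')+S(B|B').
\end{aligned}
$$

The chain rule splits the potential as

$$
\mathcal F_k(x)=\mathcal F^\circ(x)+\sum_j\bigl[S(A|U_j)+D_j+\langle\Lambda\rangle\bigr]_x, \tag{19}
$$

where

$$
\mathcal F^\circ(x)=\sum_j\bigl[S(U_j)-z+D(x_{R_j}\|\sigma_{k-1})\bigr]+2\sum_{i<k}\langle\Lambda_i\rangle-\lambda\bigl[S(A')+S(B')-2z-2kL\bigr]
$$

depends only on the marginal with $AB$ traced out.

**Lemma IV.3.** *Let $x$ be a normalized $k$-configuration, let $N$ be a function of $F$ with $\|N\|\le1$, and suppose $x'=Nx\ne0$. For $0\le q\le1/2$,*

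$$
\begin{aligned}
&\mathcal F^\circ(x')+\sum_j\bigl[(1-q)S(A|U_j)+qS(B|U_j)+q\Sigma_j-2qL\bigr]_{x'}\\
&\qquad\ge\mu_{k-1}+(1-2q)\lambda\,\delta(x')-\frac{2w_{k-1}}{\|Nx\|^2}\,T_k(x).
\end{aligned} \tag{20}
$$

*Proof.* We regard $x'$ as a $(k-1)$-configuration in three ways. Appending $A$ to $A'$ and $B$ to $B'$ gives

$$
\mathcal F_{k-1}=\mathcal F^\circ+S(A|U_0)+S(A|U_1)-\lambda\delta .
$$

Appending $A$ to $Z_0$ and $B$ to $Z_1$ gives

$$
\mathcal F_{k-1}=\mathcal F^\circ+S(A|U_0)+S(B|U_1)-S(A|R_0)-S(B|R_1).
$$

The third way is the second with $A$ and $B$ exchanged. The average with weights $1-2q,q,q$ is the left side of (20).

To bound $T_{k-1}$, consider the map that applies $N$ and then discards $A$, $B$, or both. It does not increase the trace norm, and it sends $x_{\mathbf PZ_j}$ to $\|Nx\|^2$ times the new marginal. It sends $\sigma_k$ to a multiple of the new reference state, because both marginals of $NWN^\dagger$ are proportional to the identity. Comparing traces then gives $\|Nx\|^2\,T_{k-1}\le2T_k(x)$ for each of the three configurations. The claim follows from the definition of $\mu_{k-1}$. ∎

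### C. A step with bounded loss

The first way of removing a pair loses a constant, but gains when $\delta$ is large.

**Lemma IV.4.** *For every normalized $k$-configuration $\psi$, with $\phi=G^{-1}\psi/\|G^{-1}\psi\|$,*

$$
\mathcal F_k(\psi)+w_kT_k(\psi)\ge\mu_{k-1}+\lambda f\,\delta(\phi)-O(1).
$$

*Proof.* Consider the measurement with Kraus operators

$$
N_0=\sqrt{2f}\,G^{-1},\qquad N_1=(I-N_0^2)^{1/2}\propto\Pi_+ . \tag{21}
$$

Put $\nu=\|G^{-1}\psi\|^2$. Outcome $0$ has probability $p=2f\nu\ge f$ and leaves the state $\phi$. Outcome $1$ leaves a state $\psi_+$ with $F\psi_+=\psi_+$. If $p=1$, the terms involving $\psi_+$ are omitted. Expanding $\psi=\sqrt\nu\,(c+sF)\phi$ gives, with $t=s(c-s)\nu$,

$$
|\psi\rangle\langle\psi|+t\,F|\phi\rangle\langle\phi|F=(p+t)|\phi\rangle\langle\phi|+(1-p)|\psi_+\rangle\langle\psi_+| . \tag{22}
$$

Each side combines two states with bounded nonnegative weights, so every entropy and conditional entropy obeys the same linear relation up to $O(1)$. We draw three consequences.

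First, $\mathcal F^\circ$ is unchanged by $F$, so

$$
\mathcal F^\circ(\psi)=p\,\mathcal F^\circ(\phi)+(1-p)\,\mathcal F^\circ(\psi_+)+O(1).
$$

Second, $S(B|U_j)_\phi-S(A|U_j)_\phi\le2L$, while $\langle\Lambda\rangle_\psi=(u\nu-1)L$ and $u\nu-2t=p$. Thus

$$
S(A|U_j)_\psi+\langle\Lambda\rangle_\psi\ge p\,S(A|U_j)_\phi+(1-p)\bigl[S(A|U_j)_{\psi_+}-L\bigr]-O(1).
$$

Third, $D_j=2L-S(AB|R_j)+O(1)$, and $S(AB|R_j)$ is unchanged by $F$. Use $S(AB|R_j)\le2L$ for $\phi$, and $S(AB|R_j)\le L+S(A|R_j)$ for $\psi_+$. This gives

$$
D_j(\psi)\ge\tfrac12(1-p)\,\Sigma_j(\psi_+)-O(1).
$$

Insert these three estimates in (19). Then apply (20) with $(N,q)=(N_0,0)$ and $(N_1,1/2)$, with weights $p$ and $1-p$. The penalty terms total at most $4w_{k-1}T_k(\psi)\le w_kT_k(\psi)$. ∎

### D. Projectors and the entropy gradient

When $\delta$ is small compared with $L$, the two branches can be separated by local projectors. The next two lemmas, proved in Appendix B, construct these projectors and bound their effect on entropies.

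**Lemma IV.5.** *For every normalized configuration $\phi$ there are increasing sequences of projectors $P_\ell$ on $AA'$ and $P'_\ell$ on $BB'$, indexed by $\ell\ge1$, such that*

$$
\operatorname{Tr}_AP_\ell\le\frac{8^\ell}{d}I,\qquad \operatorname{Tr}_BP'_\ell\le\frac{8^\ell}{d}I, \tag{23}
$$

*and such that $Q_\ell=P_\ell P'_\ell$ satisfies $\sum_\ell\|(I-Q_\ell)\phi\|^2\le2\delta(\phi)+4$.*

For a subsystem $X$, define the homogeneous nonlinear map $\Omega_Xx=-(\log x_X)\,x$. The logarithm is taken on the support, and $\Omega_X0=0$. Then $\langle x,\Omega_Xx\rangle=\|x\|^2S(X)_x$. Because $t^2\log t^2$ is continuously differentiable, so is this function of $x$, and its differential is $2\operatorname{Re}\langle\,\cdot\,,\Omega_Xx\rangle$.

**Lemma IV.6.** *Projectors obeying (23) satisfy $\|P_\ell FP'_\ell\|\le64^\ell/d$. If $X$ is any of $AU_j$, $ABR_j$, $A'$, $B'$, then the following hold with absolute constants.*

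1. $\Omega_X\sum_ix_i=\sum_i\Omega_Xx_i+O\bigl(\sum_i\|x_i\|\bigr)$.
2. $\Omega_XQ_\ell x=Q_\ell\Omega_Xx+O(\ell\|x\|)$.
3. $\Omega_XFx=F\Omega_Xx+O(L\|x\|)$.
4. *If $Q_\ell x=x$, then* $\Omega_XFx=FQ_\ell\Omega_Xx+\theta_XFx+O(\ell\|x\|)$, *where $\theta_X=2L$ for $X=AU_j$ and $\theta_X=0$ otherwise.*
5. $\Omega_{AU_j}x-\Omega_{U_j}x$ *and* $\Omega_{ABR_j}x-\Omega_{R_j}x$ *are* $O(L\|x\|)$.

### E. A step with vanishing loss

**Lemma IV.7.** *Fix the dimensions of $A',B',Z_0,Z_1$, and let $\psi$ minimize $\mathcal F_k+w_kT_k$ on the unit sphere. If $\phi=G^{-1}\psi/\|G^{-1}\psi\|$ has $\delta(\phi)=O(1/\lambda)$, then*

$$
\mathcal F_k(\psi)+w_kT_k(\psi)\ge\mu_{k-1}+2h(s^2)-O(\lambda).
$$

*Proof.* We first replace $\psi$ by a near-minimizer $G\varphi$, with $\varphi$ in the range of one of the projectors $Q_\ell$. We then apply Lemma IV.3 to $\varphi$.

*The gradient at the minimizer.* Put $\mathcal E(x)=\|x\|^2[\mathcal F_k(x)-\mathcal F_k(\psi)]$. Then $\mathcal E(x)=\langle x,\Omega x\rangle$, with differential $2\operatorname{Re}\langle\,\cdot\,,\Omega x\rangle$, where

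$$
\begin{aligned}
\Omega&=\Omega'+2\Lambda-2\log(d^2W_{AB}),\\
\Omega'&=\sum_j(\Omega_{AU_j}-\Omega_{ABR_j})-\lambda(\Omega_{A'}+\Omega_{B'})+H .
\end{aligned} \tag{24}
$$

Here $H$ is a Hermitian operator on the first $k-1$ pairs, which also absorbs all constants. It commutes with $F$, $P_\ell$ and $P'_\ell$. The operator $\log(d^2W)$ has norm $O(1)$.

The penalty $T_k$ takes values in $[0,4]$ and is $4$-Lipschitz on the sphere. Minimality of $\psi$, together with $\mathcal E(\psi)=0$, therefore gives

$$
\mathcal E(x)\ge-4w_k\|x\|^2\quad\text{for all }x,\qquad \|\Omega\psi\|\le2w_k . \tag{25}
$$

*The choice of projector.* Apply Lemma IV.5 to $\phi$, and let $\tau_\ell=\|(I-Q_\ell)\phi\|^2+2^{-\ell}$. This sequence is decreasing, with sum $O(1/\lambda)$. Put $a_i=2^i\tau_{2^i}$ for $i\ge0$, and $a_{-1}=1$. Then $\sum_ia_i=O(1/\lambda)$. By the arithmetic–geometric mean inequality, the numbers

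$$
b_J=\sum_{i=0}^J2^{(i-J)/2}\sqrt{a_Ja_{i-1}}
$$

also have sum $O(1/\lambda)$. Let $J_1=\lfloor\log(L/12)\rfloor$. Since $J_1$ is of order $\lambda^{-2}$, some integer $J\in[J_1/2,J_1]$ has $b_J=O(\lambda)$.

Write $P,P',Q$ for the projectors with $\ell=2^J$, and put $\epsilon=d^{-1/2}$. As $\ell\le L/12$, Lemma IV.6 gives $\|PFP'\|\le\epsilon$, and hence $\|QFQ\|\le\epsilon$. Define

$$
\varphi=QG\psi,\qquad \xi=G\varphi,\qquad \zeta=\psi-\xi .
$$

With $\nu=\|G^{-1}\psi\|^2$, we have $\varphi=\sqrt\nu\,Q(I+(1-2f)F)\phi$. Since $\epsilon^2\le\tau_{2^J}$, this gives $\varphi=\sqrt\nu\,\phi+O(\sqrt{\tau_{2^J}})$. Consequently

$$
\|\zeta\|=O\bigl(2^{-J/2}\sqrt{a_J}\bigr)=O\bigl(\lambda^{-1/2}L^{-1/4}\bigr),\qquad QG\zeta=-(1-2f)QF\varphi=O(\epsilon). \tag{26}
$$

Decompose $\varphi=\sum_{i=0}^J\varphi_i$, where $\varphi_0=Q_1\varphi$ and $\varphi_i=(Q_{2^i}-Q_{2^{i-1}})\varphi$. Then $\|\varphi_i\|=O(2^{-i/2}\sqrt{a_{i-1}})$, so

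$$
\|\zeta\|\sum_i2^i\|\varphi_i\|=O(b_J)=O(\lambda). \tag{27}
$$

By parts 1–3 of Lemma IV.6, both $G$ and $Q$ commute with $\Omega$ up to $O(L)$. Together with (25), this yields

$$
\Omega\varphi=O(L),\qquad \Omega\xi=O(L). \tag{28}
$$

*The vector $\xi$ is a near-minimizer.* If $Q_\ell x=x$, parts 1, 2 and 4 of Lemma IV.6 give

$$
\Omega Gx=GQ_\ell\Omega'x+4sLFx+2\Lambda Gx+O(\ell\|x\|).
$$

The two middle terms cancel by (17). Apply this to each $\varphi_i$, and sum using part 1. We obtain

$$
\Omega\xi=GQv+O\Bigl(\sum_i2^i\|\varphi_i\|\Bigr)
$$

for some vector $v$. The error term is $O(L)$, so $Qv=O(L)$ by (28). Equations (26) and (27) now give $\langle\zeta,\Omega\xi\rangle=O(\epsilon L+\lambda)=O(\lambda)$. Using part 1 once more,

$$
\mathcal E(\psi)-\mathcal E(\xi)=2\operatorname{Re}\int_0^1\langle\zeta,\Omega(\xi+t\zeta)\rangle\,dt=2\operatorname{Re}\langle\zeta,\Omega\xi\rangle+\mathcal E(\zeta)+O(\|\zeta\|).
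$$

Here $\mathcal E(\psi)=0$ and $\mathcal E(\zeta)\ge-4w_k\|\zeta\|^2$. Since $w_k\le L^{1/8}$, (26) shows that $(1+w_k)\|\zeta\|=O(\lambda)$. Therefore

$$
\mathcal F_k(\xi)+w_kT_k(\xi)\le\mathcal F_k(\psi)+w_kT_k(\psi)+O(\lambda). \tag{29}
$$

*Orthogonality of the branches.* Rescale $\varphi$ and $\xi$ by a common factor of order one, so that $\|\varphi\|=1$. Both $PF\varphi$ and $P'F\varphi$ have norm at most $\epsilon$. Since $P$ and $P'$ commute,

$$
|\langle F\varphi,v\rangle|\le2\epsilon\|v\|\qquad\text{for all }v\in\operatorname{ran}P+\operatorname{ran}P'. \tag{30}
$$

This applies to $v=M\varphi$ whenever the operator $M$ acts trivially on $AA'$ or on $BB'$. In particular, $\|\xi\|^2=1+O(\epsilon)$, and so

$$
\langle\Lambda\rangle_\xi=-2s^2L+O(\epsilon L). \tag{31}
$$

After identifying $B$ with $A$, (30) also gives the following relations up to $O(\epsilon)$ in trace norm:

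$$
\begin{aligned}
\xi_{AU_j}&\approx c^2\varphi_{AU_j}+s^2\varphi_{BU_j},\\
\xi_{AR_j}&\approx c^2\varphi_{AR_j}+s^2\varphi_{BR_j},\qquad \xi_{BR_j}\approx s^2\varphi_{AR_j}+c^2\varphi_{BR_j}.
\end{aligned} \tag{32}
$$

We now estimate the remaining terms of (19) at $\xi$.

*The term $\mathcal F^\circ$.* Let $Y$ be one of $U_j,R_j,A',B'$. Then $\|\xi_Y-\varphi_Y\|_1=O(\epsilon)$ by (30), and $\xi_Y\le3\varphi_Y$ because $G^2\le2I$. In (7), both numerators are then $O(\epsilon)$ and the first vanishes for $t\ge3$. Hence $D(\xi_Y\|\varphi_Y)=O(\epsilon)$, which means that $S(Y)_\xi=-\operatorname{Tr}\xi_Y\log\varphi_Y+O(\epsilon)$. Define

$$
K=\sum_j(\log\varphi_{R_j}-\log\varphi_{U_j})+\lambda(\log\varphi_{A'}+\log\varphi_{B'})+H .
$$

This operator commutes with $F$, so

$$
\mathcal F^\circ(\xi)-\mathcal F^\circ(\varphi)=\frac{\langle\varphi,K\varphi\rangle+(1-2f)\langle F\varphi,K\varphi\rangle}{\|\xi\|^2}-\langle\varphi,K\varphi\rangle+O(\epsilon).
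$$

Part 5 of Lemma IV.6 and (28) give $K\varphi=\Omega\varphi+O(L)=O(L)$. Each term of $K$ acts trivially on $AA'$ or on $BB'$, so (30) applies to $K\varphi$. Thus

$$
\mathcal F^\circ(\xi)=\mathcal F^\circ(\varphi)+O(\epsilon L). \tag{33}
$$

*The term $S(A|U_j)$.* The two states in the first mixture of (32) have the same marginal on $U_j$. Measuring $P$ distinguishes them with error probability at most $\epsilon^2$. By Fano's inequality, their Holevo information is at least $h(s^2)-h(\epsilon^2)$. With (6), this gives

$$
S(A|U_j)_\xi\ge h(s^2)+c^2S(A|U_j)_\varphi+s^2S(B|U_j)_\varphi-O(\epsilon L). \tag{34}
$$

*The term $D_j$ in case (a).* Apply the measurement (21) to both arguments of $D_j(\xi)$. On $\xi$, outcome $0$ has probability $p=2f+O(\epsilon)$ and leaves $\varphi$. On $W$, it leaves $G^{-1}WG^{-1}=d^{-2}(I+O(1/d))$. Data processing and strong subadditivity give

$$
D_j(\xi)\ge p\,D\bigl(\varphi_{ABR_j}\,\|\,G^{-1}WG^{-1}\otimes\xi_{R_j}\bigr)\ge2f\,\Sigma_j(\varphi)-O(\epsilon L).
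$$

For $f\le1/2$, the inequality $2f\ge s^2$ is equivalent to $f\ge1/10$. Hence

$$
D_j(\xi)\ge s^2\Sigma_j(\varphi)-O(\epsilon L). \tag{35a}
$$

*The term $D_j$ in case (b).* Put $t_j=\frac12\|\varphi_{AR_j}-\varphi_{BR_j}\|_1$. By (32), (5) and (6),

$$
\Sigma_j(\varphi)\le\Sigma_j(\xi)+2t_j+O(\epsilon L).
$$

Data processing gives $\Sigma_j(\xi)\le2D_j(\xi)$. Subtracting the last two relations in (32) gives

$$
2u\,t_j\le\|\xi_{AR_j}-\xi_{BR_j}\|_1+O(\epsilon)\le2\|\xi_{\mathbf PZ_j}-\sigma_k\|_1+O(\epsilon).
$$

Since $s^2\le1/2$, it follows that

$$
D_j(\xi)\ge s^2\Sigma_j(\varphi)-u^{-1}\|\xi_{\mathbf PZ_j}-\sigma_k\|_1-O(\epsilon L). \tag{35b}
$$

*Conclusion.* Insert (31) and (33)–(35) in (19). Then apply (20) with $x=\xi/\|\xi\|$, $N=N_0$ and $q=s^2$. The vector $N_0x$ is proportional to $\varphi$, and $\|N_0x\|^2\ge f$. In case (a) there is no penalty. In case (b) the total penalty is at most $(2w_{k-1}/f+1/u)\,T_k(\xi)\le w_kT_k(\xi)$. In both cases,

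$$
\mathcal F_k(\xi)+w_kT_k(\xi)\ge\mu_{k-1}+2h(s^2)-O(\epsilon L).
$$

Together with (29), this proves the lemma. ∎

### F. The many-copy lower bound

**Proposition IV.8.** *For each $0<f<1$ there are constants $a,M>0$ such that, for all sufficiently large $d$,*

$$
C_d(f)-\frac{M}{\sqrt{\log\log d}}\le\frac{E_P(W_d(f)^{\otimes n})}{n}\le C_d(f) \tag{36}
$$

*whenever $1\le n\le a\log\log d$. If $1/10\le f\le9/10$, then (36) holds for every $n\ge1$, and hence also for $E_P^\infty(W_d(f))$.*

*Proof.* Tensor powers of the canonical purification give the upper bound.

For the lower bound, fix the dimensions of a $k$-configuration. A minimizer $\psi$ of $\mathcal F_k+w_kT_k$ exists by compactness. Let $M_0$ be the implied constant in Lemma IV.4. If $\lambda f\delta(\phi)\ge M_0+2$, that lemma shows that the minimum is at least $\mu_{k-1}+2\ge\mu_{k-1}+2h(s^2)$. Otherwise $\delta(\phi)=O(1/\lambda)$, and Lemma IV.7 applies.

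No constant depends on $k$ or on the chosen dimensions, so $\mu_k\ge\mu_{k-1}+2h(s^2)-O(\lambda)$. Induction and Lemma IV.2 give

$$
E_P(W^{\otimes n})\ge n\bigl[2s^2L+h(s^2)-O(\lambda)\bigr].
$$

Case (a) allows every $n$. Case (b) allows $n\le a\log L$ with $a=1/(8\log\kappa)$. ∎

**Corollary IV.9.** *Fix $f$ with $0<\min(f,1-f)<f_c$. Then (3) holds as $d\to\infty$. For each fixed $0<\eta<g(f)$, the least $n$ such that*

$$
\frac{E_P(W_d(f)^{\otimes n})}{n}\le E_P(W_d(f))-\eta
$$

*is $\Theta(\log\log d)$.*

*Proof.* Proposition IV.8 with $n=1$ gives $E_P(W)=C_d(f)-o(1)$. Proposition III.1 then gives (3) and the upper bound on $n$. For $n\le a\log\log d$, (36) limits the saving per copy to $o(1)$. ∎

## V. Discussion

In large dimension, the nonadditivity found in [5] extends to all fixed $0<f<f_c$ and to the mirror interval of entangled states. A gap that survives the limit cannot extend into $[1/10,9/10]$. On that interval, the cost of preparing a Werner state with vanishing communication rate is given by (1) up to $o(1)$.

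The saving also has a different source from the one used for qubits. It comes from states with unequal marginals, whose $U\otimes U$ symmetry is restored only by mixing. Mixing over $n$ copies leaves an exponentially small error, and correcting that error costs an amount proportional to $\log d$. This explains why the construction uses of order $\log\log d$ copies. Corollary IV.9 shows that no other construction achieves a constant saving with asymptotically fewer.

We have not located the exact boundary between the two regimes. The number $1/10$ enters only in (35a), which compares $s^2$ with $2f$, whereas the construction compares $s^2$ with $h(f)$. Apart from Proposition IV.1, our results are asymptotic and converge slowly, so they give no new information for two qubits. They also leave open whether additivity holds exactly on part of $[1/10,9/10]$ for finite $d$, and whether two copies can give a violation that vanishes as $d$ grows.

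## Appendix A: Covering with $O(\log\log d)$ copies

We use the notation of Section III and fix $\gamma>0$. Let $\Pi$ project onto the eigenvalues of $W^{\otimes n}$ that are at least $2^{-n(S(W)+\gamma)}$. Let $\Pi'$ project onto the eigenvalues of $\rho^{\otimes n}$ that are at most $2^{-n(S(\rho)-\gamma)}$.

The nonzero eigenvalues of $W$ and $\rho$ lie within constant factors of $d^{-2}$. Hoeffding's inequality therefore gives a constant $\omega>0$, independent of $d$ and $n$, with

$$
\operatorname{Tr}W^{\otimes n}(I-\Pi)\le2^{-2\omega n},\qquad \operatorname{Tr}\rho^{\otimes n}(I-\Pi')\le2^{-2\omega n}.
$$

Let $\mathbf U=\bigotimes_{i=1}^n(U_i\otimes U_i)$, with independent Haar unitaries $U_i$. It commutes with $\Pi$, and $\mathbb E\,\mathbf U\rho^{\otimes n}\mathbf U^\dagger=W^{\otimes n}$. Hence $\operatorname{Tr}\rho^{\otimes n}\Pi=\operatorname{Tr}W^{\otimes n}\Pi$. By the gentle measurement lemma, $\tilde\rho=\Pi\Pi'\rho^{\otimes n}\Pi'\Pi$ is within $3\cdot2^{-\omega n}$ of $\rho^{\otimes n}$ in trace norm.

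Draw $m=\lceil2^{n(\chi+3\gamma)}\rceil$ independent samples $\mathbf U_1,\dots,\mathbf U_m$. Bounding the trace norm by the Hilbert–Schmidt norm on the range of $\Pi$ gives

$$
\mathbb E\Bigl\|\frac1m\sum_i\mathbf U_i\tilde\rho\,\mathbf U_i^\dagger-\mathbb E\,\mathbf U\tilde\rho\,\mathbf U^\dagger\Bigr\|_1\le\sqrt{\frac{\operatorname{Tr}\Pi\;\operatorname{Tr}\tilde\rho^{\,2}}{m}}\le2^{-\gamma n/2}.
$$

For some choice of samples, the mixture $\frac1m\sum_i\mathbf U_i\rho^{\otimes n}\mathbf U_i^\dagger$ is therefore within $t_n=6\cdot2^{-\omega n}+2^{-\gamma n/2}$ of $W^{\otimes n}$. It has the purification

$$
\frac1{\sqrt m}\sum_i\mathbf U_i(G_dv)^{\otimes n}\otimes|i\rangle|i\rangle,
$$

with one label held by each party. Its entanglement is $ne+\log m$.

The ancillas have total dimension at least $d^{2n}$. By Uhlmann's theorem, the same space contains a purification of $W^{\otimes n}$ at trace distance at most $\sqrt{t_n}$. When $t_n\le1$, (6) gives

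$$
E_P(W^{\otimes n})\le ne+\log m+2\sqrt{t_n}\,(2nL+\log m)+2 .
$$

Choose $b$ so that $t_n\le L^{-4}$ for large $d$ and all $n\ge b\log L$. Then $E_P(W^{\otimes n})/n\le e+\chi+3\gamma+o(1)$, uniformly over these $n$. Taking $\gamma=\eta/8$ gives the bound used in Proposition III.1.

## Appendix B: Details of the lower bound

### 1. Proof of Lemma IV.5

The first step is a smoothing argument of the kind used in [21]. Let $Y$ consist of all systems other than $A$ and $A'$. Put $\rho=\phi_{AY}$ and $\sigma=(I/d)\otimes\phi_Y$. Since $\phi$ is pure, $D(\rho\|\sigma)=L+S(A|A')=:\delta_A$. Let $\Theta_\ell=(\rho-2^\ell\sigma)_+$. The function $\operatorname{Tr}(\rho-t\sigma)_+$ decreases in $t$, so (7) gives $\sum_{\ell\ge1}\operatorname{Tr}\Theta_\ell\le\delta_A$.

Purify $\sigma$ by $|\Phi\rangle_{A\tilde A}|\omega\rangle_{YE}$, where $|\Phi\rangle$ is maximally entangled. Purify $2^\ell\sigma+\Theta_\ell$ by the direct sum of $2^{\ell/2}|\Phi\rangle|\omega\rangle$ and a purification of $\Theta_\ell$. Since $\rho\le2^\ell\sigma+\Theta_\ell$, a contraction on the purifying space maps this vector to $\phi$. Thus

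$$
\phi=2^{\ell/2}\,V_\ell|\Phi\rangle|\omega\rangle+e_\ell,\qquad \|e_\ell\|^2\le\operatorname{Tr}\Theta_\ell,
$$

for a contraction $V_\ell:\tilde AE\to A'$. Write $\Phi=|\Phi\rangle\langle\Phi|$, and define

$$
M=\sum_{\ell\ge1}2^{-\ell}\,V_\ell(\Phi\otimes I_E)V_\ell^\dagger,\qquad\text{so that}\qquad \operatorname{Tr}_AM\le I/d .
$$

Let $P_\ell$ project onto the eigenvalues of $M$ that are at least $8^{-\ell}$. These projectors increase with $\ell$, and $P_\ell\le8^\ell M$ gives (23). Moreover,

$$
\|(I-P_\ell)V_\ell(\Phi\otimes I_E)\|^2\le2^\ell\,\|(I-P_\ell)M(I-P_\ell)\|\le4^{-\ell}.
$$

Hence $\|(I-P_\ell)\phi\|^2\le2\cdot2^{-\ell}+2\operatorname{Tr}\Theta_\ell$, and the sum over $\ell$ is at most $2\delta_A+2$. Construct $P'_\ell$ in the same way, and use $I-Q_\ell\le(I-P_\ell)+(I-P'_\ell)$. ∎

### 2. Interpolation estimates

We give the argument of [12] in the form needed here. Let $\|x\|_{X,p}$ be the $\ell_p$ norm of the Schmidt coefficients of $x$ across the cut between $X$ and its complement. These Schatten norms form a complex interpolation scale, so the three-lines and Riesz–Thorin theorems apply to them [22].

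For $-1\le r\le1$, put $1/p(r)=(1+r)/2$. The analytic family $x(z)=x_X^{z/2}x$ satisfies

$$
\|x(z)\|_{X,\,p(\operatorname{Re}z)}=\|x\|,\qquad x'(0)=-\tfrac{\ln2}{2}\,\Omega_Xx .
$$

Suppose that $y(z)$ is bounded and analytic on the strip $|\operatorname{Re}z|\le r$, where $0<r\le1$. Suppose also that $\|y(z)\|_{Y,p(\pm r)}\le b$ on the respective boundary lines. The three-lines theorem gives $\|y(0)\|\le b$. Subtract from $y(z)$ the family associated with $y(0)$, divide by $z$, and apply the theorem again. This gives

$$
\bigl\|y'(0)+\tfrac{\ln2}{2}\,\Omega_Yy(0)\bigr\|\le2b/r . \tag{B1}
$$

Taking $y(z)=\sum_ix_i(z)$ and $r=1$ proves part 1 of Lemma IV.6.

Next let $\Gamma$ be a linear contraction. Suppose that for some $a>0$ and $m\ge2$, and for all $x$,

$$
\|\Gamma x\|_{Y,1}\le am\,\|x\|_{X,1},\qquad \|\Gamma x\|_{Y,\infty}\le a^{-1}m\,\|x\|_{X,\infty}.
$$

Take $y(z)=a^{-z}\Gamma x(z)$ and $r=1/\log m$. By Riesz–Thorin, we may take $b=m^r\|x\|=2\|x\|$. Then (B1) becomes

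$$
\Omega_Y\Gamma x=\Gamma\Omega_Xx+2(\log a)\,\Gamma x+O(\|x\|\log m). \tag{B2}
$$

### 3. Proof of Lemma IV.6

Write an orthonormal basis of $\operatorname{ran}P_\ell$ as $(I\otimes V^{(i)})|\Phi\rangle_{A\tilde A}$, and collect the maps $V^{(i)}$ into one map $V:\tilde AE\to A'$. Then

$$
P_\ell=V(\Phi_{A\tilde A}\otimes I_E)V^\dagger,\qquad VV^\dagger=d\operatorname{Tr}_AP_\ell\le8^\ell I. \tag{B3}
$$

Factor $P'_\ell$ in the same way, with a map $V':\tilde BE'\to B'$. The maps $V$ and $V'$ act on different systems, so

$$
\|P_\ell FP'_\ell\|=\|P_\ell\,(FP'_\ell F)\|\le64^\ell\,\|\Phi_{A\tilde A}\Phi_{A\tilde B}\|=64^\ell/d .
$$

*Part 2.* The projector $\Phi$ is the average of $U\otimes\bar U$ over the $d^2$ Weyl unitaries. The same kind of averaging underlies the entanglement tests of [23]. By (B3), $Q_\ell$ is an average of tensor products of operators on $A,A',B,B'$, each product having norm at most $64^\ell$. None of our cuts splits any of these four systems. Apply (B2) with $a=1$ and $m=64^\ell$.

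*Part 3.* The swap is $d$ times the average of $U\otimes U^\dagger$ over the Weyl unitaries. Apply (B2) with $a=1$ and $m=d$.

*Part 4.* For $X=ABR_j$, $A'$ or $B'$, the unitary $F$ acts on one side of the cut. It then commutes with $\Omega_X$, and part 2 gives the claim.

For $X=AU_j$, put $|e\rangle=|\Phi\rangle_{A\tilde A}|\Phi\rangle_{B\tilde B}$. By (B3),

$$
FQ_\ell=(V\otimes V')\,\bigl(F|e\rangle\langle e|\otimes I\bigr)\,(V\otimes V')^\dagger .
$$

The outer factors are local for this cut. The vector $e$ is a product across the cut, so contracting with it increases no Schatten norm. The vector $Fe$ is maximally entangled with Schmidt rank $d^2$. Tensoring with it multiplies the $1$-norm by $d$ and the $\infty$-norm by $1/d$. Apply (B2) to $\Gamma=FQ_\ell$ with $a=d$ and $m=64^\ell$.

*Part 5.* Moving a system of dimension $m$ across a cut changes each Schatten norm by a factor of at most $m$, as one sees by expanding in a basis of that system. Apply (B2) to the identity map with $a=1$ and $m=d^2$. ∎
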